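\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\unc}{unc}

\title{The Finite Muon Step on the Stiefel Manifold\\ Has a Sharp Complexity Threshold at $n=2p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Muon step minimizes a linear model of the loss within a given spectral distance of the current weights. On the Stiefel manifold of $n\times p$ matrices with orthonormal columns, only the tangent-space linearization of this problem has been solved. We settle the complexity of the problem itself. For $n\ge 2p$ it is equivalent to a semidefinite program. It then has a closed-form solution whenever the step angle is below the smallest principal angle between the weights and the momentum. For $n<2p$, already for $n=2p-1$, it is NP-hard at every step size, and in large dimensions its convex hull has no semidefinite representation of any size. Unless $\mathrm{P}=\mathrm{NP}$, the best fraction of the optimal decrease that can be guaranteed in polynomial time is $1-\Theta(2-n/p)$, however small the step.
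\end{abstract}

\section{Introduction}

The Muon optimizer~\cite{jordan} moves a weight matrix $X$ to $X-\eta\msign(M)$, where $M$ is the momentum and $\msign(M)$ is its polar factor. This point minimizes the linear model $\langle M,\cdot\rangle$ over all matrices within spectral distance $\eta$ of $X$~\cite{kovalev}.

For weights constrained to the Stiefel manifold
\[
\St(n,p)=\{X\in\R^{n\times p}\mid X^\top X=I_p\},\qquad n\ge p,
\]
this principle has been applied infinitesimally~\cite{bernstein,su}. One solves the \emph{Stiefel Muon problem} (SMP)
\begin{equation}\label{eq:smp}
\min\langle M,B\rangle\quad\text{subject to}\quad\|B\|_2\le1,\quad\sym(X^\top B)=0,
\end{equation}
and then retracts $\eta B$ to the manifold. Solonko, Molozhavenko and Rakhuba~\cite{smr} showed that $B=-\msign(\skw(MX^\top))X$ is a solution, and built the Skewon algorithm on this formula.

The SMP is the linearization of the following \emph{finite-step problem} (FSP):
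\begin{equation}\label{eq:fsp}
\dec(M)=\max\langle M,X-Z\rangle\quad\text{subject to}\quad Z\in\St(n,p),\quad\|Z-X\|_2\le\eta .
\end{equation}
The difference matters even for small steps. If $\Delta=Z-X$ and $\mathcal P_X$ is the tangent projection, then
\[
\langle M,\Delta\rangle=\langle\mathcal P_XM,\Delta\rangle-\tfrac12\langle\sym(X^\top M),\Delta^\top\Delta\rangle .
\]
The SMP ignores the last term. Near a stationary point with nonzero Lagrange multipliers, $\mathcal P_XM$ is small and the ignored term can dominate. We determine when the true Muon step~\eqref{eq:fsp} can be computed. The answer depends on the shape of the matrix, although the formula for the SMP does not.

We prove the following.
\begin{itemize}
\item We lift the FSP to skew-symmetric matrices (Section~\ref{sec:A}). Its natural semidefinite relaxation is exact if and only if $n\ge2p$. In that case the FSP is equivalent to the SMP up to an explicit step angle, which does not depend on the conditioning of $M$. For Gaussian $M$ and $n=4p$ this angle tends to $30^\circ$ (Section~\ref{sec:B}).
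\item We give a polynomial-time algorithm that solves the FSP for $n\ge2p$, and otherwise attains a fraction $1-5(2-n/p)$ of the optimal decrease (Section~\ref{sec:C}).
\item For $n<2p$ the FSP is NP-hard, and for large $n$ it has no semidefinite formulation. A relative loss proportional to $2-n/p$ is unavoidable unless $\mathrm P=\mathrm{NP}$. In particular, square matrices admit no polynomial-time approximation scheme (Section~\ref{sec:D}).
\end{itemize}

\subsection{Related Work}

Iterative solvers for the SMP were proposed in~\cite{bernstein,su}, and modified subproblems in~\cite{yang,imuon}. The exact solution in~\cite{smr} rests on the Davis--Kahan--Weinberger theorem~\cite{dkw}. Bernstein and Su observed that for an orthonormal tangent direction the retraction is a rescaling, and that odd dimensions need special care. All these works choose a direction first and return to the manifold afterwards. We know of no earlier analysis of~\eqref{eq:fsp}.

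Norm-preserving completions were used to construct shortest paths between isometries in~\cite{arv}. Proposition~\ref{prop:lift} is in the same spirit, and is related to the constrained unitary dilations of Choi and Li~\cite{choili}. Hidden convexity of linear optimization over orthogonal matrices with additional constraints is studied in~\cite{rsw,songxia}. Those results concern a few scalar constraints, or constraints on diagonal or triangular entries, whereas the FSP has a $p\times p$ matrix inequality.

Several quadratic problems over orthogonal matrices were recently proved NP-hard. Shu~\cite{shu} treats the unbalanced Procrustes problem by a strong concavity argument, and concavity also drives Theorem~\ref{thm:np}. Trace problems are treated in~\cite{rankone,nonsym}. As there, the proof of Theorem~\ref{thm:apx} uses a diagonal weight matrix to force block-diagonal structure. A constant relative gap requires a bounded number of weights. We achieve this with Kazhdan's property~(T), through the known passage from expanding groups to quantum expanders~\cite{harrow}.

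\subsection{Notation}

We write $\langle A,B\rangle=\tr(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|x|$ is the Euclidean norm of a vector. The symmetric and skew-symmetric parts of $A$ are $\sym A$ and $\skw A$. If $A=U\Sigma V^\top$ is a compact SVD, then $\msign(A)=UV^\top$. For a unit vector $w$ we put $P_w=I-ww^\top$. The set of skew-symmetric $n\times n$ matrices of spectral norm at most one is $\mathcal Y_n$.

The step size $\eta\in(0,2)$ is described by the angle $\theta\in(0,\pi)$, with
\[
\eta=2\sin(\theta/2),\qquad c=\cos\theta,\qquad s=\sin\theta,\qquad\tau=\tan(\theta/2).
\]
We set $G=-M$, so that all problems are maximizations, and
\[
N=\skw(GX^\top),\qquad N_w=P_wNP_w,\qquad\cay(Y)=2(I-\tau Y)^{-1}-I .
\]

In complexity statements $\eta$ is a fixed rational number, $X=[I_p\;\;0]^\top$, and $M$ is rational. To \emph{solve} the FSP means to compute $\dec(M)$ within $\varepsilon$, where $\varepsilon$ is given in binary. Any $X$ can be brought to this form by an orthogonal change of basis, and $\dec$ is $\eta$-Lipschitz in the nuclear norm. A reduction may therefore use real data whose digits are computable in polynomial time.

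\section{Finite-step problem}\label{sec:A}

In this section we describe the feasible set of the FSP. For $Z\in\St(n,p)$ we have $(Z-X)^\top(Z-X)=2I-2\sym(X^\top Z)$. The feasible set and its natural semidefinite relaxation are therefore
\begin{align*}
\mathcal C&=\{Z\in\St(n,p)\mid\sym(X^\top Z)\succeq cI\},\\
\mathcal K&=\{Z\in\R^{n\times p}\mid\|Z\|_2\le1,\ \sym(X^\top Z)\succeq cI\}.
\end{align*}
We write $\mathcal C(n,p)$ when the shape matters. Let $\mathcal B$ be the feasible set of the SMP, and let $\mathcal B_0=\mathcal B\cap\St(n,p)$. The following result is trivial for $n=p$.

\begin{proposition}[{\cite[Theorem 2 and Remark 4]{smr}}]\label{prop:smr}
$\mathcal B=\{YX\mid Y\in\mathcal Y_n\}$. Consequently $\max_{B\in\mathcal B}\langle G,B\rangle=\|N\|_*$, and $\msign(N)X$ is a maximizer.
\end{proposition}

Applying this at the midpoint of a step gives a finite version.

\begin{proposition}\label{prop:lift}
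$\mathcal C=\{\cay(Y)X\mid Y\in\mathcal Y_n\}$.
\end{proposition}

\begin{proof}
For $Y\in\mathcal Y_n$ the matrix $\cay(Y)$ is a rotation with angles $2\arctan(\tau\sigma_j(Y))\le\theta$. Hence $\cay(Y)X\in\mathcal C$.

Conversely, let $Z\in\mathcal C$, $F=Z+X$ and $\Delta=Z-X$. Then $F^\top F\succeq2(1+c)I$, $\Delta^\top\Delta\preceq2(1-c)I$, and $F^\top\Delta$ is skew-symmetric. Put $R=(F^\top F)^{-1/2}$. The matrix $\tau^{-1}\Delta R$ is tangent at $FR\in\St(n,p)$ and has norm at most one. By Proposition~\ref{prop:smr}, $\Delta=\tau YF$ for some $Y\in\mathcal Y_n$. This equation says that $Z=\cay(Y)X$.
\end{proof}

A skew-symmetric $Y$ splits $\R^n$ into orthogonal planes and, for odd $n$, a line $\R w\subset\ker Y$. On each plane it is a nonnegative multiple of a rotation by $90^\circ$. Replacing every multiple by one gives a skew-symmetric matrix $J$, which we call a \emph{completion} of $Y$. It satisfies $\langle Y,J\rangle=\|Y\|_*$. Moreover $J^\top J=I$ for even $n$, and $J^\top J=P_w$ for odd $n$.

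\begin{proposition}\label{prop:orth}
\begin{enumerate}
\item[(a)] The points of $\mathcal K$ with $\sym(X^\top Z)=cI$ form the set $cX+s\mathcal B$. Those that lie in $\mathcal C$ form the set $cX+s\mathcal B_0$.
\item[(b)] Let $n>p$ be odd. Then $\mathcal B_0$ consists of the matrices $JX$ with $J$ skew-symmetric and $J^\top J=P_w$ for some unit $w\in\ker X^\top$. Moreover,
\begin{equation}\label{eq:odd}
\max_{B\in\mathcal B_0}\langle G,B\rangle=\max_{|w|=1,\ X^\top w=0}\|N_w\|_* .
\end{equation}
\item[(c)] If $n$ is even or $n\ge2p$, the SMP has a solution in $\mathcal B_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The equation says that $B=(Z-cX)/s$ is tangent. In that case $Z^\top Z=c^2I+s^2B^\top B$.

(b) The matrices described clearly lie in $\mathcal B_0$. Conversely, write $B\in\mathcal B_0$ as $YX$ with $Y\in\mathcal Y_n$. The range of $X$ lies in the sum of the planes on which $Y$ is an isometry. So a completion $J$ of $Y$ satisfies $JX=B$ and $X^\top w=0$. Finally, $\langle G,JX\rangle=\langle N_w,J\rangle\le\|N_w\|_*$, with equality for a completion of $N_w$ on $w^\perp$.

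(c) For even $n$, take $JX$ with $J$ a completion of $N$. For odd $n>2p$, take $w$ orthogonal to the ranges of $X$ and $G$. Then $N_w=N$, and (b) applies.
\end{proof}

\section{Equivalence of the finite-step and Stiefel Muon problems}\label{sec:B}

In this section we show that for tall matrices the FSP is a convex problem, and that over an explicit range of step sizes it reduces to the SMP.

\begin{theorem}[Hidden convexity]\label{thm:conv}
For every $\eta\in(0,2)$, we have $\conv\mathcal C=\mathcal K$ if and only if $n\ge2p$.
\end{theorem}

\begin{proof}
Let $[X\;X_\perp]$ be orthogonal. Suppose that $n\ge2p$, and let $Z=XT+X_\perp T'\in\mathcal K$. Put $R=(I-T^\top T)^{1/2}$. Then $T'=KR$ with $\|K\|_2\le1$. Since $n-p\ge p$, a thin SVD of $X_\perp^\top GR$ gives $K'\in\St(n-p,p)$ with $\langle X_\perp^\top GR,K'\rangle=\|X_\perp^\top GR\|_*$. The matrix
\begin{equation}\label{eq:round}
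Z'=XT+X_\perp K'R
\end{equation}
lies in $\mathcal C$ and satisfies $\langle G,Z'\rangle\ge\langle G,Z\rangle$. As $G$ is arbitrary, $\conv\mathcal C=\mathcal K$.

Now let $q=n-p<p$. Denote the columns of $X$ by $x_j$ and those of $X_\perp$ by $y_j$. Consider the point of $\mathcal K$ with columns $cx_j+sy_j$ for $j\le q$, columns $x_j$ for $q<j<p$, and last column $cx_p$. Suppose it is a convex combination of points $Z\in\mathcal C$. Its first $p-1$ columns are unit vectors, so every such $Z$ shares them. The matrix $\sym(X^\top Z)-cI\succeq0$ must have last diagonal entry zero, and so its last column vanishes. Thus $z_p\perp x_j$ for $j<p$. Together with $z_p\perp z_j$ this gives $z_p\perp y_j$ for all $j$. Hence $z_p=cx_p$, which is not a unit vector.
\end{proof}

For $M\neq0$, let $\theta_*$ be the smallest principal angle between the ranges of $X$ and $M$. It is the smallest angle between a nonzero vector of one range and a nonzero vector of the other.

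\begin{theorem}[Closed form]\label{thm:closed}
Let $n\ge2p$ and $\theta<\theta_*$. Then $cX+sB$ solves the FSP for every solution $B\in\mathcal B_0$ of the SMP, and
\begin{equation}\label{eq:value}
\dec(M)=s\|N\|_*+(1-c)\langle M,X\rangle .
\end{equation}
If $M$ has full column rank, the unique solution of the FSP is
\begin{equation}\label{eq:closed}
Z=\cos\theta\,X-\sin\theta\,\msign\big(\skw(MX^\top)\big)X .
\end{equation}
\end{theorem}

\begin{proof}
First let $G$ have full column rank, and let $Z$ maximize $\langle G,\cdot\rangle$ over $\mathcal K$. The point $\frac{1+c}2X$ is strictly feasible. So there is a multiplier $\Lambda\succeq0$ such that $Z$ maximizes $\langle G+X\Lambda,\cdot\rangle$ over the spectral unit ball and
\[
\langle\Lambda,\sym(X^\top Z)-cI\rangle=0 .
\]
Since $\theta_*>0$, the matrix $G+X\Lambda$ has full column rank. Hence $Z$ is its polar factor: $Z\in\St(n,p)$ and $G+X\Lambda=ZP$ with $P\succ0$.

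Suppose that $\Lambda v=0$ with $v\ne0$, and put $y=Pv$. Then $Gv=Zy$. The vectors $Zy$ and $Xy$ have length $|y|$ and inner product at least $c|y|^2$. The angle between $Gv$ and $Xy$ is thus at most $\theta$, which contradicts $\theta<\theta_*$. Therefore $\Lambda\succ0$ and $\sym(X^\top Z)=cI$.

The maximizers over $\mathcal K$ form a convex subset of $\St(n,p)$, so there is only one. It lies in $cX+s\mathcal B\subset\mathcal K$, and so it equals $cX+sB$ for every solution $B$ of the SMP. Proposition~\ref{prop:smr} gives~\eqref{eq:value} and~\eqref{eq:closed}.

If $G$ has rank $r<p$, the orthogonal complement of the ranges of $X$ and $G$ has dimension $n-p-r\ge p-r$. Let $G'$ map $\ker G$ isometrically into this complement and vanish on $(\ker G)^\perp$. For $\varepsilon>0$, the matrix $G+\varepsilon G'$ has full rank and the same $\theta_*$. Letting $\varepsilon\to0$ proves~\eqref{eq:value}. The points $cX+sB$ in the statement are feasible and attain this value.
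\end{proof}

Formula~\eqref{eq:closed} is the Skewon step with the polar retraction and step length $\tan\theta$. In this range Skewon is therefore globally optimal for the nonlinear problem.

\begin{remark}
No larger threshold can be stated in terms of the two ranges. Let $G\in\St(n,p)$ with $X^\top G=\operatorname{diag}(\cos\theta_j)$ and $0<\theta_j\le\pi/2$. The optimal step turns the $j$th column by $\min(\theta,\theta_j)$, while~\eqref{eq:closed} turns it by $\theta$. So~\eqref{eq:closed} fails once $\theta>\theta_*$.
\end{remark}

\begin{remark}
Let $M$ have independent standard normal entries, and let $p/n\to a\in(0,1/2)$. Then $\cos^2\theta_*$ is the top eigenvalue of a Jacobi ensemble, and it tends to $4a(1-a)$ in probability~\cite{johnstone}. The closed form is thus asymptotically valid for $\sin\theta<1-2p/n$ and $\theta<\pi/2$. This range closes exactly at $n=2p$.
\end{remark}

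\section{Rounding algorithm}\label{sec:C}

In this section we treat all shapes and step sizes. Put $k=\max(0,2p-n)$. Keeping $k$ columns of $X$ fixed leaves an FSP on $\St(n-k,p-k)$, and $n-k\ge2(p-k)$. Algorithm~\ref{alg} uses the relaxation to choose these columns. For $\mathcal I\subset\{1,\dots,p\}$, let $\Delta^{\mathcal I}$ be $\Delta$ with the rows and columns indexed by $\mathcal I$ set to zero.

\begin{algorithm}[htbp]
\caption{Finite Muon step}\label{alg}
\begin{algorithmic}[1]
\Require $X\in\St(n,p)$, $G=-M$, step size $\eta$
\State Change bases so that $X=[I_p\;\;0]^\top$ and $S=\sym(X^\top G)$ is diagonal
\State Find $Z$ maximizing $\langle G,Z\rangle$ over $\mathcal K$, and put $\Delta=Z-X$
\State Find a $k$-set $\mathcal I$ for which $\langle G,\Delta^{\mathcal I}\rangle$ is at least its average over all $k$-sets
\State Delete the rows and columns in $\mathcal I$ from $X$, $G$ and $Z$, and apply~\eqref{eq:round}
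\State Restore the deleted rows and columns from $X$, and return the result
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} returns a point $Z'\in\mathcal C$ with
\[
\langle M,X-Z'\rangle\ge(1-5k/p)\dec(M).
\]
In particular, $Z'$ is optimal when $n\ge2p$.
\end{theorem}

\begin{proof}
The submatrix in Line~4 satisfies the two inequalities that define $\mathcal K$. By the proof of Theorem~\ref{thm:conv}, $Z'$ is feasible and $\langle G,Z'-X\rangle\ge\langle G,\Delta^{\mathcal I}\rangle$.

Write $v=\langle G,\Delta\rangle\ge\dec(M)\ge0$ as $v_{\rm d}+v_{\rm o}+v_\perp$. These are the contributions of the diagonal, the rest of the top $p\times p$ block, and the bottom block. Negating the bottom block preserves $\mathcal K$, so $v_\perp\ge0$.

We claim that $v_{\rm d}\ge-3v$. Put $W=-\sym(X^\top\Delta)$. Since $S$ is diagonal, $v_{\rm d}=-\langle S,W\rangle$. The condition $X+\Delta\in\mathcal K$ reads $\Delta^\top\Delta\preceq2W\preceq2(1-c)I$. For $0\le r\le1$ let
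\[
\Delta_r=\tfrac12(r+r^2)\Delta+\tfrac12(r-r^2)XW .
\]
Then $-\sym(X^\top\Delta_r)=r^2W$. Both $|\Delta x|$ and $|Wx|$ are at most $\sqrt2\,|W^{1/2}x|$, so $|\Delta_rx|\le r\sqrt2\,|W^{1/2}x|$. Hence $X+\Delta_r\in\mathcal K$, and
\begin{equation}\label{eq:scale}
\tfrac12(r+r^2)v-\tfrac12(r-r^2)v_{\rm d}\le v .
\end{equation}
Equality holds at $r=1$, and differentiating there proves the claim.

For a uniformly random $\mathcal I$, one index survives with probability $q_1=1-k/p$. Two distinct indices survive with a probability $q_2$ that satisfies $0\le q_1-q_2\le k/p$. Therefore
\[
\mathbb E\langle G,\Delta^{\mathcal I}\rangle=q_2v+(q_1-q_2)(v_{\rm d}+v_\perp)\ge\big(q_1-4(q_1-q_2)\big)v\ge(1-5k/p)v .\qedhere
\]
\end{proof}

Up to an additive error $\varepsilon$, the algorithm runs in time polynomial in the input size and $\log(1/\varepsilon)$. Line~2 is a bounded semidefinite program with an explicit interior ball~\cite{gls}. If it is solved only within $\varepsilon'$, take $r=1-\sqrt{\varepsilon'}$ in~\eqref{eq:scale} instead of differentiating. Line~3 is carried out by the method of conditional expectations. When~\eqref{eq:closed} applies, no semidefinite program is needed and the step costs $O(np^2)$ operations, as in~\cite{smr}.

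\section{Hardness results}\label{sec:D}

In this section we show that the failure of the relaxation for $n<2p$ reflects the difficulty of the problem itself. A \emph{spectrahedral shadow} is a linear image of the feasible set of a semidefinite program of any finite size.

\begin{theorem}[Sharp threshold]\label{thm:np}
Let $\eta\in(0,2)$.
\begin{enumerate}
\item[(a)] Let $\eta$ be rational, and let $p(n)$ be polynomial-time computable with $n/2<p(n)\le n$. Solving the FSP on $\St(n,p(n))$ is NP-hard, both for odd $n$ and for even $n$.
\item[(b)] If $p\le n<2p$ and $n\ge49$, then $\conv\mathcal C$ is not a spectrahedral shadow.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{app:np}.
\end{proof}

\begin{remark}
The proof also shows that for $n=2p-1$ it is NP-hard to maximize $\langle G,B\rangle$ over $\mathcal B_0$. This is the problem of finding the nearest tangent matrix with orthonormal columns, which is the literal analogue of orthogonalizing the momentum. By Proposition~\ref{prop:orth}, the same problem has a closed form for every even $n$ and every $n\ge2p$.
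\end{remark}

Theorem~\ref{thm:np} concerns high accuracy. Away from the threshold, constant accuracy is already hard.

\begin{theorem}[Inapproximability]\label{thm:apx}
There is an absolute constant $\varepsilon_0>0$ with the following property. For all rational $\alpha\in[1,2)$ and $\eta\in(0,\sqrt2\,]$, it is NP-hard to approximate $\dec(M)$ within a factor $1-\varepsilon_0(2-\alpha)$ on the shapes $n=\lfloor\alpha p\rfloor$.
\end{theorem}

\begin{proof}
See Section~\ref{app:apx}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:alg} and~\ref{thm:apx} determine the unavoidable relative loss up to an absolute constant, which we have not optimized. The hard instances depend on $\eta$. For small steps their tangential part is of order $\eta$ times their normal part, which is the regime described in the introduction.
\end{remark}

\section{Conclusion}

The Muon step on the Stiefel manifold changes character at $n=2p$. For taller matrices it is a convex problem, and the tangent-space formula gives its global solution up to the smallest principal angle between weights and momentum. With a single row fewer it is NP-hard. For aspect ratios below two, every polynomial-time method loses a fraction of order $2-n/p$ of the available decrease in the worst case, unless $\mathrm P=\mathrm{NP}$, and semidefinite rounding matches this order.

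\appendix
\section{Additional proofs}

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

We use three known facts.
\begin{itemize}
\item \textsc{Partition} is NP-hard~\cite{karp}. It asks whether a vector $b$ of positive integers is orthogonal to some vector of signs.
\item Spectrahedral shadows are closed under affine images, intersections with affine subspaces, conic hulls and duality~\cite{np}.
\item The cone of copositive $5\times5$ matrices is not a spectrahedral shadow~\cite{bkt}.
\end{itemize}

\paragraph{Step 1: reduction to $\mathcal B_0$ with $n=2p-1$.}
Let $\psi$ be an affine function that is nonnegative on $\mathcal C$, with zero set $\mathcal F\subset\mathcal C$. If $\conv\mathcal C$ is a spectrahedral shadow, so is $\conv\mathcal F$. Suppose also that every $Z\in\mathcal C$ is within spectral distance $K\sqrt{\psi(Z)}$ of $\mathcal F$. Then
\begin{equation}\label{eq:pen}
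0\le\max_{\mathcal C}\big(\langle G,Z\rangle-\mu\psi(Z)\big)-\max_{\mathcal F}\langle G,Z\rangle\le\frac{K^2\|G\|_*^2}{4\mu},
\end{equation}
so linear optimization over $\mathcal F$ reduces to the FSP.

By Proposition~\ref{prop:lift}, deleting a column maps $\mathcal C(n,p)$ onto $\mathcal C(n,p-1)$. We may thus assume that $p=\lfloor n/2\rfloor+1$. Below we write $Z=UX$ with $U=\cay(Y)$ and $Y\in\mathcal Y_n$.

For even $n$, let $x$ be the first column of $X$ and $\psi=1-x^\top Ux=\frac12|Ux-x|^2$. Its zero set is a copy of $\mathcal C(n-1,p-1)$, and it contains $\cay(P_xYP_x)X$. Since $Ux-x=2\tau(I-\tau Y)^{-1}Yx$,
\[
\|U-\cay(P_xYP_x)\|_2\le2\tau\|Y-P_xYP_x\|_2=2\tau|Yx|\le\sqrt{2(1+\tau^2)\psi}.
\]
So we may assume that $n=2p-1$.

Now let $\psi=\tr(X^\top Z)-cp$, whose zero set is $cX+s\mathcal B_0$. Let $J$ be a completion of $Y$, with $J^\top J=P_w$. On a plane where $U$ rotates by $\vartheta\in[0,\theta]$, the squared norm of $U-cI-sJ$ is
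\[
4\sin^2\tfrac{\theta-\vartheta}2\le4\sin\tfrac{\theta+\vartheta}2\sin\tfrac{\theta-\vartheta}2=2(\cos\vartheta-c).
\]
On $\R w$ it is $(1-c)^2\le2(1-c)$. As $\psi=\tr X^\top(\sym U-cI)X$, we obtain
\[
\|Z-cX-sJX\|_F^2\le2\psi,\qquad(1-c)|X^\top w|^2\le\psi .
\]
Some rotation $R$ with $\|R-I\|_2\le\sqrt2\,|X^\top w|$ moves $w$ into $\ker X^\top$. Then $RJR^\top X\in\mathcal B_0$ and $s\|RJR^\top-J\|_2\le4\sqrt\psi$. Thus~\eqref{eq:pen} holds with $K=6$. It remains to prove both claims for $\mathcal B_0$, and we do so through~\eqref{eq:odd}.

\paragraph{Step 2: the instances.}
Fix $k\ge1$. Put $\sigma_0=2$, $\sigma_i=1+i/(25k)$ for $1\le i\le k$, and $h_i(t)=(t^2+\sigma_i^2)^{-1}$. For a probability vector $\nu=(\nu_0,\dots,\nu_k)$ let $g_\nu=\sum\nu_ih_i$. All integrals below are over $t\in(0,\infty)$. Define
\[
\rho^2=\frac4{5k},\qquad\nu^*=\big(\tfrac15,\rho^2,\dots,\rho^2\big),\qquad g=g_{\nu^*},\qquad\ell_i=\int\Big(\frac{h_i}g-1\Big).
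\]
For $i\ge1$ we have $\ell_i-\ell_0=(4-\sigma_i^2)\int h_ih_0/g$, where $1\le\sigma_i^2\le1.1$ and $g\le1.1h_i$. So each of these $k$ differences is at least $\frac{2.9}{1.1}\cdot\frac\pi4>2$, and the ratio of any two is at most $\frac3{2.9}\cdot1.1<\frac87$. Since $\sum\nu_i^*\ell_i=0$, the number $-\ell_0$ is $\frac45$ of their mean. Hence $\ell_0<-1$ and
\[
\kappa_i^2:=\ell_i/|\ell_0|\in\big[\tfrac3{32},\tfrac37\big],\qquad\sum_{i\ge1}\kappa_i^2\rho^2=\tfrac15 .
\]

Choose integers $d\ge1$ and $r\ge0$, and a matrix $C\in\R^{r\times kd}$ with $\|C\|_2^2\le\frac1{14}$. Put $m=2kd+r$ and
\[
\kappa=\bigoplus_{i=1}^k\kappa_iI_d,\qquad A=\begin{bmatrix}\kappa\\C\end{bmatrix},\qquad\Sigma_1=\bigoplus_{i=1}^k\sigma_iI_d,\qquad\Sigma=\Sigma_1\oplus2I_{kd+r}.
\]
Note that $\|A\|_2^2\le\frac12$. Let $V=\{(u,Au)\mid u\in\R^{kd}\}\subset\R^m$. On $\R^n=\R\oplus\R^m\oplus\R^m$ define
\[
N(x_0,x,y)=(0,-\Sigma y,\Sigma x),\qquad L=\{(0,x,y)\mid x\in V,\ y\perp\Sigma V\}.
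\]
Then $\dim L=m$ and $NL\perp L$. Let $X$ be an orthonormal basis of $L^\perp$, so that $p=m+1$ and $n=2p-1$. Let $G=(2I-XX^\top)NX$. This agrees with our notation, because
\[
\skw(GX^\top)=N-(I-XX^\top)N(I-XX^\top)=N .
\]

\paragraph{Step 3: the maximizers.}
Let $w=(0,x,y)\in L$ be a unit vector, with $x=(u,Au)$ and $u=(u_1,\dots,u_k)$. Let $\nu_i$ be the squared norm of the component of $w$ in the $\sigma_i^2$-eigenspace of $N^\top N$. By Cramer's rule,
\[
\frac{\det(tI+N_w)}{\det(tI+N)}=t\,w^\top(tI+N)^{-1}w=t^2g_\nu(t).
\]
Every skew-symmetric $Y$ satisfies $\int\log\det(I+Y/t)=\frac\pi2\|Y\|_*$, since $\int\log(1+a^2/t^2)=\pi a$ for $a\ge0$. Therefore
\[
\|N_w\|_*=\Phi+\frac2\pi\int\log\frac{g_\nu}g,\qquad\Phi:=\|N\|_*+\frac2\pi\int\log(t^2g).
\]
We have $g\le1$ and $g_\nu/g\le4$. Also $\log a\le a-1-(a-1)^2/8$ for $0<a\le4$. It follows that
\[
\int\log\frac{g_\nu}g\le\sum_i\ell_i\nu_i-\frac18\int(g_\nu-g)^2\le\sum_i\ell_i\nu_i-\frac{\pi\lambda}{16}|\nu-\nu^*|^2 .
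\]
Here $\lambda$ is the smallest eigenvalue of the Gram matrix with entries $\frac2\pi\int h_ih_j=1/(\sigma_i\sigma_j(\sigma_i+\sigma_j))$. This matrix is rational and positive definite, so $\lambda\ge2^{-\mathrm{poly}(k)}$.

Write $y=(y_1,y_2)$ according to the two summands of $\Sigma$. Then $y_1=-2\Sigma_1^{-1}A^\top y_2$, so $|y_1|^2\le2|y_2|^2$ and $|\kappa y_1|^2\le\frac67|y_2|^2$. Consequently
\[
\sum_i\ell_i\nu_i=|\ell_0|\big(|\kappa u|^2-|Au|^2+|\kappa y_1|^2-|y_2|^2\big)\le-|Cu|^2-\tfrac1{21}|y|^2 .
\]
Combining these estimates gives
\begin{equation}\label{eq:growth}
\Phi-\|N_w\|_*\ge\tfrac\lambda8|\nu-\nu^*|^2+\tfrac12|Cu|^2+\tfrac1{33}|y|^2 .
\end{equation}
Thus $\|N_w\|_*\le\Phi$, and equality requires
\begin{equation}\label{eq:max}
y=0,\qquad Cu=0,\qquad|u_1|=\dots=|u_k|=\rho .
\end{equation}
Conversely, \eqref{eq:max} implies $\nu=\nu^*$. It therefore defines a unit vector $w\in L$ with $\|N_w\|_*=\Phi$.

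\paragraph{Step 4: NP-hardness.}
Given an instance $b\in\mathbb N^k$ of \textsc{Partition}, take $d=r=1$ and $C=b^\top/(4|b|)$. If a partition exists, the maximum in~\eqref{eq:odd} equals $\Phi$.

Suppose there is none. Let $w\in L$ be a unit vector, let $\zeta=\Phi-\|N_w\|_*$, and let $z_i=\pm1$ be the sign of $u_i$. By~\eqref{eq:growth},
\[
\rho|u_i-\rho z_i|\le|u_i^2-\rho^2|\le\sqrt{8\zeta/\lambda}+33\zeta,\qquad|b^\top u|\le4|b|\sqrt{2\zeta}.
\]
Since $|b^\top z|\ge1$, we get
\[
\rho\le4|b|\sqrt{2\zeta}+\rho^{-1}\big(\sqrt{8\zeta/\lambda}+33\zeta\big)\sum_ib_i .
\]
So $\zeta>0$, and $\log(1/\zeta)$ is bounded by a polynomial in the size of $b$.

It remains to check that the data are computable. The function $g$ is rational in $t^2$, with rational coefficients, and it has $k$ simple zeros $t^2=-\omega_j^2$ between its poles. Factorization and partial fractions express $\Phi$ and $\ell_i/\pi$ rationally in the $\omega_j$. Standard root isolation gives polynomially many digits of these numbers in polynomial time. The spaces $L$ and $L^\perp$ have explicit well-conditioned bases, so the same holds for $X$ and $G$. This proves (a).

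\paragraph{Step 5: no semidefinite representation.}
Take $k=6$, $d=2$, $C=0$ and any $r\ge0$. This covers all odd $n\ge49$. By Proposition~\ref{prop:orth} and~\eqref{eq:max}, the maximizers over $\mathcal B_0$ have the form $B=JX$, where
\[
\langle N_w,J\rangle=\|N_w\|_*,\qquad w=(0,x,0),\qquad x=(u,Au),\qquad|u_i|=\rho .
\]
Every such $u$ occurs. The first coordinates $a_i$ of the vectors $u_i\in\R^2$ therefore range over $[-\rho,\rho]^6$.

Let $e_i$ and $e_i'$ be the first basis vectors of the $i$th block in the two summands of $\R^m$. The vector $f_i=\kappa_ie_i-e_i'$ is orthogonal to $V$. So $(0,f_i,0)$ lies in the range of $X$, and $J(0,f_i,0)$ is a linear function of $B$. The vector $(0,f_i,0)$ also lies in the range of $N_w$, where the contraction $J$ must agree with $\msign(N_w)$. Put $R_t=(t^2I+\Sigma^2)^{-1}$, so that $x^\top R_tx=g$. With inverses taken on $x^\perp$, the last component of $J(0,f_i,0)$ is
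\[
\Sigma(P_x\Sigma^2P_x)^{-1/2}f_i=\frac2\pi\int\Sigma(t^2I+P_x\Sigma^2P_x)^{-1}f_i=\frac2\pi\int\Sigma\Big(R_tf_i-\frac{x^\top R_tf_i}{g}R_tx\Big).
\]
Its inner product with $e_j$ equals
\[
\kappa_i\delta_{ij}-a_ia_j\,\frac{2\kappa_i\sigma_j}\pi\int\frac{h_j(h_i-h_0)}g .
\]
The integral is positive. Hence $aa^\top$ is an affine function of the maximizer $B$.

If $\conv\mathcal B_0$ were a spectrahedral shadow, $\conv\{aa^\top\mid a\in[-\rho,\rho]^6\}$ would be one too. Intersect it with the hyperplane where the last diagonal entry is $\rho^2$. Then apply the linear map $aa^\top\mapsto vv^\top$, where $v_i=a_i+a_6$ for $i\le5$. The result is $\conv\{vv^\top\mid v\in[0,2\rho]^5\}$. The dual of its conic hull is the cone of copositive $5\times5$ matrices. This contradiction proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:apx}}\label{app:apx}

For a graph on $k$ vertices and $z\in\{\pm1\}^k$, let $\unc(z)$ be the number of edges $ij$ with $z_i=z_j$. Let $\unc_*$ be its minimum. We use two known facts.
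\begin{itemize}
\item There is $\gamma>0$ such that estimating $\unc_*$ within $\gamma k$ is NP-hard for cubic graphs~\cite{bk}.
\item The group $\mathrm{SL}_3(\mathbb Z)$, generated by the six elementary matrices $g_1,\dots,g_6$, has property~(T)~\cite{bhv}. That is, there is a constant $C_0$ such that in every orthogonal representation each vector $\xi$ is within $C_0\max_j|g_j\xi-\xi|$ of the subspace of fixed vectors.
\end{itemize}
Fix a cubic graph. Let $\beta>0$ be a small absolute constant, chosen at the end, and put $\varepsilon=\beta^3$, $\delta=\beta^9$ and $\mu=\delta^{-5}$. All constants in $O(\cdot)$ are absolute and independent of $\beta$. Note that $\tau\le1$.

\paragraph{Step 1: six matrices that enforce signs.}
Take a prime $q$ with $2k+2<q\le4k+4$, and a character $\chi$ of $\mathbb F_q^\times$ of order $q-1$. For $1\le|i|\le k$, let $V_i$ be the space of functions $f:\mathbb F_q^3\setminus\{0\}\to\mathbb C$ with $f(tv)=\chi^i(t)f(v)$. The group $\mathrm{SL}_3(\mathbb Z)$ acts on $V_i$ unitarily, through its quotient $\mathrm{SL}_3(\mathbb F_q)$.

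A linear intertwiner $V_j\to V_i$ has an invariant kernel $\phi$ with $\phi(tv,t'v')=\chi^i(t)\chi^{-j}(t')\phi(v,v')$. The group is transitive on linearly independent pairs and $\chi^i\ne1$, so $\phi$ vanishes on such pairs. Also $\phi(v,v)$ is constant, and it equals $\phi(tv,tv)=\chi^{i-j}(t)\phi(v,v)$. Hence the intertwiner is zero for $i\ne j$ and scalar for $i=j$. Since $\overline{V_j}=V_{-j}$, there are no nonzero antilinear intertwiners between $V_1,\dots,V_k$.

Identify each $V_i$ unitarily with $\mathbb C^{d/2}=\R^d$, where $d=2(q^2+q+1)$. Put $D=kd$, and let $\varrho$ be the representation on $\R^D=V_1\oplus\dots\oplus V_k$. We have shown that the real skew-symmetric matrices commuting with $\varrho$ are exactly the matrices $J_z$, $z\in\R^k$, that multiply $V_i$ by $\ii z_i$.

Let $A$ be the strictly upper triangular part of the adjacency matrix, tensored with $I_d$. Then $\|A\|_2\le3$, and $\|J_zA+AJ_z\|_F^2=4d\unc(z)$ for sign vectors $z$. For $0\le a<b\le13$ define
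\[
E_{a,a+1}=I_D,\qquad E_{0,2}=\beta A,\qquad E_{0,2j+1}=\varrho(g_j)\quad(1\le j\le6),
\]
and $E_{ab}=0$ otherwise. For $D\times D$ matrices $J_0,\dots,J_{13}$ put
\[
\mathcal E=\frac14\sum_{a<b}\|J_aE_{ab}+E_{ab}J_b\|_F^2 .
\]
If $J_a=(-1)^aJ_z$ for a sign vector $z$, then $\mathcal E=\beta^2d\unc(z)$.

\paragraph{Step 2: a quadratic problem.}
Let $p=\lceil(28D+1)/(2-\alpha)\rceil$, $n=\lfloor\alpha p\rfloor$ and $m=\lfloor n/2\rfloor$. Then
\begin{equation}\label{eq:shape}
n-m+14D\le p\le n=O\big(D/(2-\alpha)\big).
\end{equation}
Split $\R^m$ into blocks $0,\dots,13$ of size $D$ and a remainder, labelled $*$. Let $\Pi$ be the projection onto the first fourteen blocks. Let $H$ be the diagonal matrix equal to $h_a=a+2$ on block $a$ and to $1$ on the remainder. For $J\in\mathcal Y_m$ put $\hat J=H^{1/2}JH^{1/2}$ and
\begin{align*}
Q(J)={}&\sum_ah_a^2\tr(I-J^\top J)_{aa}+\sum_ah_a(h_a-1)\|J_{*a}\|_F^2\\
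&+\sum_{a<b}\|(b-a)J_{ab}-\varepsilon E_{ab}\|_F^2 ,
\end{align*}
where $a,b\in\{0,\dots,13\}$. All terms are nonnegative. Expanding them with $(b-a)^2=h_a^2+h_b^2-2h_ah_b$ gives
\begin{equation}\label{eq:Q}
Q(J)=Q(0)-\|\hat J\Pi\|_F^2-\langle K,\hat J\rangle .
\end{equation}
Here the only nonzero blocks of $K$ are $K_{ab}=2\varepsilon(b-a)E_{ab}/\sqrt{h_ah_b}$ for $a<b$. We claim that
\begin{equation}\label{eq:minQ}
\min_{J\in\mathcal Y_m}Q(J)=\beta^8d\unc_*+O(\beta^9D).
\end{equation}

\emph{Upper bound.} Take an optimal $z$, and let $J_a=(-1)^aJ_z$ and $J^0=\bigoplus_aJ_a$. Let $W$ be skew-symmetric, with zero diagonal blocks and
\[
W_{ab}=\frac\varepsilon{2(b-a)}(E_{ab}+J_aE_{ab}J_b),\qquad a<b .
\]
Then $W$ anticommutes with $J^0$, and $(b-a)W_{ab}-\varepsilon E_{ab}=\frac\varepsilon2J_a(J_aE_{ab}+E_{ab}J_b)$. The matrix
\[
J=\msign(J^0+W)=(J^0+W)(I+W^\top W)^{-1/2}
\]
is skew-symmetric and orthogonal, and $\|J-J^0-W\|_2=O(\varepsilon^2)$. So $Q(J\oplus0)=\varepsilon^2\mathcal E+O(\varepsilon^3D)$, as required.

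\emph{Lower bound.} Let $J$ be a minimizer, and put $J_a=J_{aa}$. By the upper bound, $Q(J)=O(\beta^2\varepsilon^2D)$. Hence $\tr(I-J^\top J)_{aa}$, $\|J_{*a}\|_F^2$ and $\|J_{ab}\|_F^2$ for $a\ne b$ are all $O(\varepsilon^2D)$. In particular $\|J_0\|_F^2\ge D-O(\varepsilon^2D)$. For $a<b$,
\[
J_aJ_{ab}+J_{ab}J_b=(I-J^\top J)_{ab}-\sum_{l\ne a,b}J_{al}J_{lb},
\]
where $l$ may equal $*$. The right side has nuclear norm $O(\varepsilon^2D)$. Indeed, $\|R_{ab}\|_*^2\le\tr R_{aa}\tr R_{bb}$ for $R\succeq0$, and $\|J_{al}J_{lb}\|_*\le\|J_{al}\|_F\|J_{lb}\|_F$.

The map $\mathcal T(R)=\frac12(J_aR+RJ_b)$ does not increase the Frobenius norm. Therefore
\[
\|(b-a)J_{ab}-\varepsilon E_{ab}\|_F^2\ge\varepsilon^2\|\mathcal T(E_{ab})\|_F^2-2\varepsilon(b-a)\|\mathcal T(J_{ab})\|_*\|\mathcal T(E_{ab})\|_2 .
\]
Summing gives $Q(J)\ge\varepsilon^2\mathcal E-O(\varepsilon^3D)$. In particular $\mathcal E=O(\beta^2D)$.

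The terms of $\mathcal E$ with $b=a+1$ now give $\|J_a-(-1)^aJ_0\|_F=O(\beta\sqrt D)$. The terms $(0,2j+1)$ then give $\|J_0\varrho(g_j)-\varrho(g_j)J_0\|_F=O(\beta\sqrt D)$. Apply property~(T) to the action by conjugation. The projection of $J_0$ onto the fixed subspace is its average over a finite group, so it equals $J_y$ with $y\in[-1,1]^k$. We obtain $\|J_0-J_y\|_F=O(\beta\sqrt D)$. If $z$ is the vector of signs of $y$, then
\[
\|J_z-J_y\|_F^2\le d\sum_i(1-y_i^2)=D-\|J_0\|_F^2+\|J_0-J_y\|_F^2=O(\beta^2D).
\]
So $J_0$ and $J_2$ are both within $O(\beta\sqrt D)$ of $J_z$. The term $(0,2)$ yields $\mathcal E\ge\beta^2d\unc(z)-O(\beta^3D)$, which proves~\eqref{eq:minQ}.

\paragraph{Step 3: a copy of $\mathcal Y_m$ inside $\mathcal Y_n$.}
Write $\R^n=\R^{n-m}\oplus\R^m$, and let $P$ be the projection onto the first summand. Extend $\Pi$ and $K$ by zeros. For skew-symmetric $C\in\R^{m\times m}$ put
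\[
\Gamma=\big[(I-\delta H)^{1/2}\;\;0\big]\in\R^{m\times(n-m)},\qquad Y(C)=\begin{bmatrix}0&-\Gamma^\top\\\Gamma&C\end{bmatrix},\qquad Y_0=Y(0).
\]
A real skew-symmetric $Y$ is a contraction if and only if $I+\ii Y\succeq0$. The Schur complement of the leading block of $I+\ii Y(C)$ is
\begin{equation}\label{eq:schur}
\delta H+\ii C=F^*\big(I+\ii Y(C)\big)F,\qquad F=\begin{bmatrix}\ii\Gamma^\top\\I\end{bmatrix}.
\end{equation}
Hence $Y(C)\in\mathcal Y_n$ if and only if $C=\delta\hat J$ with $J\in\mathcal Y_m$.

This description is stable. Let $Y\in\mathcal Y_n$ have trailing block $C=\delta H^{1/2}J'H^{1/2}$, and put $e=\|(Y-Y_0)P\|_F$. Then $\|Y-Y(C)\|_F\le\sqrt2\,e$. By~\eqref{eq:schur}, $I+\ii J'$ is within Frobenius distance $O(e/\delta)$ of a positive semidefinite matrix. Truncating the singular values of $J'$ at one therefore changes it by $O(e/\delta)$. The resulting $J\in\mathcal Y_m$ satisfies
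\begin{equation}\label{eq:stable}
\|Y-Y(\delta\hat J)\|_F=O(e).
\end{equation}

\paragraph{Step 4: the instance of the FSP.}
Let $T=I-\tau Y_0$ and $U_0=\cay(Y_0)$. For $U=\cay(Y)$ with $Y\in\mathcal Y_n$, define
\begin{align*}
\Omega&=\tfrac1{2\tau}(U-U_0)T=(I-\tau Y)^{-1}(Y-Y_0),\\
f(U)&=\mu\|\Omega P\|_F^2+Q(0)-(1+\tau^2)\delta^{-2}\|\Omega\Pi\|_F^2-\delta^{-1}\langle K,T\Omega\Pi\rangle .
\end{align*}
Since $U$ is orthogonal, $\|(U-U_0)R\|_F^2=2\|R\|_F^2-2\langle UR,U_0R\rangle$ for every $R$. So $f$ is an affine function of $UT(P+\Pi)$. Let $X$ be an orthonormal basis for the span of the first $p$ columns of $T$. By~\eqref{eq:shape}, its range contains that of $T(P+\Pi)$. This is where $n<2p$ is used. Thus $f(U)=f(I)-\langle G,UX-X\rangle$ for an explicit $G$, and Proposition~\ref{prop:lift} gives
\[
\dec(-G)=f(I)-\min f .
\]

First let $Y=Y(\delta\hat J)$, so that $Y-Y_0=0\oplus\delta\hat J$ and $\Omega P=0$. In the spectral norm, $T\Omega=Y-Y_0+O(\delta^2)$. Moreover,
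\[
\Omega^\top\Omega=(Y-Y_0)^\top(I+\tau^2Y^\top Y)^{-1}(Y-Y_0),
\]
and the trailing block of the inverse is $(1+\tau^2)^{-1}I+O(\delta)$. Comparing with~\eqref{eq:Q} gives $f(U)=Q(J)+O(\delta D)$.

For a general $Y\in\mathcal Y_n$, the first term of $f$ is at least $\mu e^2/2$. We have $\|\Omega\|_2\le2$, and $Y\mapsto\Omega$ is $3$-Lipschitz in the Frobenius norm. By~\eqref{eq:stable}, replacing $Y$ by $Y(\delta\hat J)$ changes the other terms by $O(\delta^{-2}e\sqrt D)$. Since $\mu e^2/2-O(\delta^{-2}e\sqrt D)\ge-O(\delta D)$, it follows from~\eqref{eq:minQ} that
\begin{equation}\label{eq:final}
\dec(-G)=f(I)-\beta^8d\unc_*+O(\beta^9D).
\end{equation}

Fix a rational $\beta$ so small that the error in~\eqref{eq:final} is at most $\frac13\gamma\beta^8D$. Since $|f|=O(\mu n)$, \eqref{eq:shape} gives $\dec(-G)=O(\mu D/(2-\alpha))$. For a sufficiently small absolute $\varepsilon_0$, a relative error $\varepsilon_0(2-\alpha)$ is therefore an absolute error of at most $\frac13\gamma\beta^8D$. The instance has polynomial size and is computable to any polynomial number of digits, so rounding it to rational data costs less than another $\frac13\gamma\beta^8D$. As $D=kd$, an approximation of $\dec$ within the stated factor determines $\unc_*$ within $\gamma k$, which is NP-hard.\qed

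\end{document}
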